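\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{\textbf{An elementary convergence proof for Riemannian thresholding of row-sparse and low-rank matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Eisenmann, Krahmer, Pfeffer and Uschmajew showed that Riemannian iterative hard thresholding (IHT) converges locally to a row-sparse and low-rank solution, at an asymptotic rate bounded by the isometry constant of the measurements on the tangent space. In this paper we give a short proof of this result that uses only basic linear algebra. It consists of one matrix identity and one inner product estimate. Neither the differentiability of the truncated SVD nor a perturbation bound for tangent space projections is needed. The argument also provides an explicit radius of convergence, and it covers the non-Riemannian method and both orders of thresholding.
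\end{abstract}

\section{Introduction}

Matrices that have low rank and only few nonzero rows appear when bilinear inverse problems with a sparse factor, such as sparse blind deconvolution, are lifted to linear ones. To fix notation, let $\cM_k$ be the set of matrices in $\R^{M\times N}$ of rank at most $k$, let $\cN_s$ be the set of those with at most $s$ nonzero rows, and put
\[
\cM_{k,s}=\cM_k\cap\cN_s, \qquad 1\le k<s.
\]
Given a linear operator $\bA\colon\R^{M\times N}\to\R^m$ and data $y\in\R^m$, the recovery problem reads
\begin{equation}\label{eq:problem}
\bA(X)=y,\qquad X\in\cM_{k,s}.
\end{equation}

Local recovery guarantees for~\eqref{eq:problem} exist for several algorithms, among them \emph{Sparse Power Factorization}~\cite{LWB} and \emph{Iteratively Reweighted Least Squares}~\cite{KM}. For \emph{Iterative Hard Thresholding} (IHT), the intractable projection onto $\cM_{k,s}$ can be replaced by a selection of rows followed by a truncated singular value decomposition (SVD), following an idea from~\cite{FGJR}. Eisenmann, Krahmer, Pfeffer and Uschmajew~\cite{EKPU} combined this with a tangent space projection of the gradient. Their main theoretical result~\cite[Prop.~3.3]{EKPU} concerns this Riemannian method. It states that if $\bI-\bA^*\bA$ has norm $\delta<1$ on the tangent space at a solution with rank $k$ and $s$ nonzero rows, then the method converges locally with asymptotic rate at most $\delta$.

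The difficulty lies in obtaining the constant $\delta$ itself. The usual elementary analysis of IHT exploits only the best approximation property of the truncated SVD and loses a factor of two. In~\cite{EKPU} this loss is avoided by linearizing the iteration, for which three results are imported. The first is that the metric projection onto a smooth submanifold is differentiable, its derivative at a point of the manifold being the tangent space projection~\cite{AM}. The second is a Lipschitz bound for the tangent space projection as a function of the base point~\cite[Lemma~4.2]{WCCL}, and the third is a curvature bound~\cite[Lemma~4.1]{WCCL}. We are not aware of another proof of the result. The sharp rates obtained for related methods in~\cite{VR,LPPZ} also rest on a first-order expansion of the projection; for the truncated SVD such expansions are studied in~\cite{VCR}.

\subsubsection*{Contribution and outline}

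We prove the result of~\cite{EKPU} without linearizing any map and without invoking the three results above. The point is that the tangent space projection and the truncated SVD do the same thing: each removes a matrix that is \emph{normal} to $\cM_k$ at some point near the solution. The new error, on the other hand, is a \emph{chord} of $\cM_k$, and a matrix identity shows that it is almost orthogonal to all such normal spaces. Hence, after taking the inner product of the iteration with the new error, both operations contribute only terms of higher order.

Testing a projection residual against a chord is a classical device for convex sets and for sets of positive reach~\cite[Thm.~4.8]{Federer}. The closest use of it that we know is by Barber and Ha~\cite{BH}, who analyze gradient methods with exact and approximate projections, including rank constraints, under restricted strong convexity and smoothness. Our chord estimate is a three-point variant of the curvature bound of Wei, Cai, Chan and Leung, and up to a constant it could be deduced from~\cite[Lemmas~4.1 and~4.2]{WCCL}. We prove it directly, by a splitting in the spirit of Wedin's identities for pseudoinverses~\cite{Wedin}. Our contribution is the observation that this single estimate controls every error term and yields the rate $\delta$.

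Section~\ref{sec:review} recalls the methods. It also contains a short proof of the quasi-optimality result of~\cite{EKPU}, which is not used afterwards. The convergence proof is given in sections~\ref{sec:chords} and~\ref{sec:conv}, and variants are discussed in section~\ref{sec:variants}.

\section{Review of the thresholding methods}\label{sec:review}

We write $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\|\cdot\|$ for Euclidean and spectral norms, and $X^\dagger$ for the Moore--Penrose pseudoinverse.

\subsection{Quasi-optimal projections}

The map $\bH_s$ keeps $s$ rows of largest norm and sets the others to zero. The map $\bT_k$ keeps the $k$ leading terms of an SVD. Ties may be broken arbitrarily. These maps return best approximations in $\cN_s$ and $\cM_k$, respectively, and they have the form
\[
\bH_s(X)=DX,\qquad \bT_k(X)=XQ,
\]
with orthogonal projection matrices $D$ and $Q$ depending on $X$, where $D$ is diagonal. In particular, $\bH_s$ does not raise the rank and $\bT_k$ preserves zero rows, so both compositions map into $\cM_{k,s}$. The following is~\cite[Prop.~2.2]{EKPU}. We derive it by the argument familiar from sequentially truncated tensor decompositions~\cite{VVM}.

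\begin{proposition}
For all $X\in\R^{M\times N}$ and $Z\in\cM_{k,s}$, both $\bT_k(\bH_s(X))$ and $\bH_s(\bT_k(X))$ have Frobenius distance at most $\sqrt2\,\|X-Z\|_F$ from $X$.
\end{proposition}

\begin{proof}
In either order the residuals of the two steps are orthogonal. Compare the first step with $Z$, and the second with $DZ\in\cM_k$ or $ZQ\in\cN_s$. This gives
\begin{align*}
\|X-\bT_k(DX)\|_F^2&\le\|X-Z\|_F^2+\|DX-DZ\|_F^2\le2\|X-Z\|_F^2,\\
\|X-\bH_s(XQ)\|_F^2&\le\|X-Z\|_F^2+\|XQ-ZQ\|_F^2\le2\|X-Z\|_F^2.\qedhere
\end{align*}
\end{proof}

\subsection{Riemannian IHT}

Let $X=U\Sigma V^\top$ be a compact SVD of a matrix of rank $k$. The orthogonal projections onto the normal and tangent spaces of $\cM_k$ at $X$ are
\begin{equation}\label{eq:proj}
\bP_X^\perp(Z)=(I-UU^\top)Z(I-VV^\top),\qquad \bP_X=\bI-\bP_X^\perp,
\end{equation}
see, e.g.,~\cite{Vandereycken}. With unit stepsize, the Riemannian IHT method~\cite[Alg.~2]{EKPU} starts in $\cM_{k,s}$ and iterates
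\begin{equation}\label{eq:riht}
X_{\ell+1}=(\bT_k\circ\bH_s)\bigl(X_\ell-\bP_{X_\ell}\bA^*(\bA(X_\ell)-y)\bigr).
\end{equation}
How the step is defined at matrices of smaller rank will not matter, since there are none in the neighborhood considered below.

Let $X^*$ be a solution of~\eqref{eq:problem} of rank $k$ whose row support $S^*$ has exactly $s$ elements. The set $\cM_{k,S^*}$ of matrices in $\cM_k$ that vanish outside the rows $S^*$ is a copy of the set of $s\times N$ matrices of rank at most $k$. Its tangent space at $X^*$ is therefore
\[
T=T_{X^*}\cM_{k,S^*}=\{Z\colon \bP_{X^*}^\perp(Z)=0,\ Z\text{ vanishes outside the rows }S^*\}.
\]
The spectral norm of $\bG=\bI-\bA^*\bA$ on $T$ is the smallest $\delta\ge0$ such that
\begin{equation}\label{eq:delta}
\langle Z,\bG Z'\rangle_F\le\delta\,\|Z\|_F\|Z'\|_F\qquad\text{for all }Z,Z'\in T.
\end{equation}

\section{Local convergence}

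\subsection{Chords and normal spaces}\label{sec:chords}

The only geometric fact we need is that a short chord of $\cM_k$ is almost tangent at every nearby point.

\begin{lemma}\label{lem:chord}
Let $X^*$ have rank $k$ and smallest positive singular value $\sigma$. If $X,Z\in\cM_k$ have Frobenius distance at most $r\le\sigma/2$ from $X^*$, then both have rank $k$, and
\[
\|\bP_X^\perp(Z-X^*)\|_F\le\frac{5r}{\sigma}\,\|Z-X^*\|_F.
\]
\end{lemma}

\begin{proof}
Unit vectors $v$ in the $k$-dimensional row space of $X^*$ satisfy $\|Zv\|\ge\sigma-r\ge\sigma/2$. Hence $\rank(Z)=k$ and $\|Z^\dagger\|\le2/\sigma$, and likewise $\rank(X)=k$. With the orthogonal projection $\Pi=X^*(X^*)^\dagger$ we have the identity
\[
Z-X^*=X^*B+CZ,\qquad B=(X^*)^\dagger(Z-X^*),\quad C=(I-\Pi)(Z-X^*)Z^\dagger,
\]
because $X^*B=\Pi Z-X^*$ and $CZ=(I-\Pi)Z$. By~\eqref{eq:proj}, $\bP_X^\perp$ annihilates $XB+CX$. Therefore
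\[
\|\bP_X^\perp(Z-X^*)\|_F\le\|(X^*-X)B+C(Z-X)\|_F
\le\Bigl(r\cdot\frac1\sigma+\frac2\sigma\cdot2r\Bigr)\|Z-X^*\|_F.\qedhere
\]
\end{proof}

\subsection{Convergence of Riemannian IHT}\label{sec:conv}

We can now prove~\cite[Prop.~3.3]{EKPU} under the same assumptions, and with explicit constants. If some iterate equals $X^*$, the sequence remains there and the error quotients are read as zero.

\begin{theorem}\label{thm:main}
Let $X^*$ be a solution of~\eqref{eq:problem} of rank $k$ with exactly $s$ nonzero rows, and let~\eqref{eq:delta} hold with $\delta<1$. Denote by $\sigma$ the smallest positive singular value and by $\mu$ the smallest positive row norm of $X^*$, and set
\[
c=1+\|\bA\|^2,\qquad \epsilon=\min\Bigl\{\frac{\mu}{5c},\ \frac{(1-\delta)\sigma}{80c^2}\Bigr\}.
\]
Whenever an iterate of~\eqref{eq:riht} has error $e_\ell=\|X_\ell-X^*\|_F\le\epsilon$, it holds that
\begin{equation}\label{eq:step}
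e_{\ell+1}\le\Bigl(\delta+\frac{40c^2}{\sigma}\,e_\ell\Bigr)e_\ell\le\frac{1+\delta}{2}\,e_\ell.
\end{equation}
In particular, if $e_\ell\le\epsilon$ for some $\ell$, then $X_\ell\to X^*$ and $\limsup_{\ell\to\infty}e_{\ell+1}/e_\ell\le\delta$.
\end{theorem}

\begin{proof}
Put $E=X_\ell-X^*$, $F=X_{\ell+1}-X^*$ and $r=2ce_\ell$, so that $e_\ell\le r<\frac12\min\{\mu,\sigma\}$. By Lemma~\ref{lem:chord}, $X_\ell$ has rank $k$. The matrix to be thresholded is $Y=X_\ell-\bP_{X_\ell}\bA^*\bA E$. It satisfies $\|Y-X^*\|_F\le ce_\ell$ and
\begin{equation}\label{eq:Y}
Y-X^*=\bG E+\bP_{X_\ell}^\perp\bA^*\bA E.
\end{equation}

Let $D$ be the diagonal projection onto the rows $S^*$. In a matrix at distance less than $\mu/2$ from $X^*$, the rows of norm larger than $\mu/2$ are exactly those in $S^*$, so $\bH_s$ acts on it as $D$. Thus $X_\ell=\bH_s(X_\ell)=DX_\ell$ and $X_{\ell+1}=\bT_k(DY)$, and consequently $DE=E$ and $DF=F$. Since $X^*=DX^*$ belongs to $\cM_k$, the truncation residual $W=DY-X_{\ell+1}$ satisfies
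\[
\|W\|_F\le\|DY-X^*\|_F\le ce_\ell.
\]
Hence $F=D(Y-X^*)-W$ has norm at most $r$. Lemma~\ref{lem:chord} now shows that $X_{\ell+1}$ has rank $k$ and that, with $\theta=5r/\sigma$,
\begin{equation}\label{eq:chords}
\|\bP_X^\perp E\|_F\le\theta e_\ell,\qquad\|\bP_X^\perp F\|_F\le\theta e_{\ell+1}\qquad\text{for }X\in\{X^*,X_\ell,X_{\ell+1}\}.
\end{equation}

The residual $W$ consists of the discarded terms of an SVD, so $W=\bP_{X_{\ell+1}}^\perp W$. Taking the inner product of $F=D(Y-X^*)-W$ with $F=DF$ and inserting~\eqref{eq:Y} gives
\begin{equation}\label{eq:key}
e_{\ell+1}^2=\langle F,\bG E\rangle_F+\langle\bP_{X_\ell}^\perp F,\bA^*\bA E\rangle_F-\langle\bP_{X_{\ell+1}}^\perp F,W\rangle_F,
\end{equation}
where
\[
\langle F,\bG E\rangle_F=\langle\bP_{X^*}F,\bG\bP_{X^*}E\rangle_F+\langle\bP_{X^*}F,\bG\bP_{X^*}^\perp E\rangle_F+\langle\bP_{X^*}^\perp F,\bG E\rangle_F.
\]
The matrices $E$, $F$ and the columns of $X^*$ vanish outside the rows $S^*$, so $\bP_{X^*}E$ and $\bP_{X^*}F$ lie in $T$ by~\eqref{eq:proj}. The purely tangential term is thus at most $\delta e_\ell e_{\ell+1}$. Each of the other four terms contains a factor from~\eqref{eq:chords} and is at most $c\theta e_\ell e_{\ell+1}$, since $\|\bG\|\le c$, $\|\bA^*\bA\|\le c$ and $\|W\|_F\le ce_\ell$. Altogether,
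\[
e_{\ell+1}^2\le(\delta+4c\theta)\,e_\ell e_{\ell+1},\qquad 4c\theta=\frac{40c^2}{\sigma}\,e_\ell\le\frac{1-\delta}{2},
\]
which proves~\eqref{eq:step}. By induction, \eqref{eq:step} holds for all later iterates. Its second inequality gives $e_\ell\to0$, and then its first inequality gives the rate.
\end{proof}

\subsection{Variants}\label{sec:variants}

The same computation applies to IHT without the tangent space projection, which recovers~\cite[Prop.~2.6]{EKPU}. It also applies to the reversed order of thresholding, which is proposed in~\cite[Remark~3.2]{EKPU}.

\begin{corollary}
Theorem~\ref{thm:main} remains true if in~\eqref{eq:riht} the projection $\bP_{X_\ell}$ is omitted, or $\bT_k\circ\bH_s$ is replaced by $\bH_s\circ\bT_k$, or both.
\end{corollary}

\begin{proof}
Omitting $\bP_{X_\ell}$ only removes the second term on the right of~\eqref{eq:Y} and of~\eqref{eq:key}. For the reversed order let $Z=\bT_k(Y)$ and $W=Y-Z$. Then $\|W\|_F\le ce_\ell$ and $\|Z-X^*\|_F\le r<\mu/2$. Hence $X_{\ell+1}=DZ$, and $F=D(Y-X^*-W)$ has norm at most $r$. Since $W=\bP_Z^\perp W$, identity~\eqref{eq:key} holds with $\bP_Z^\perp$ in place of $\bP_{X_{\ell+1}}^\perp$. By Lemma~\ref{lem:chord}, the bounds~\eqref{eq:chords} also hold for $X=Z$, and the rest of the proof is unchanged.
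\end{proof}

\begin{remark}
For the iteration~\eqref{eq:riht}, the radius need not depend on $\|\bA\|$. Theorem~\ref{thm:main} holds with any $c$ such that $\|\bA(Z)\|^2\le(c-1)\|Z\|_F^2$ on $\cM_{2k,s+1}$. Indeed, if $Z$ is supported in a set $J\supseteq S^*$ of at most $s+1$ rows, then $\bP_{X_\ell}Z\in\cM_{2k,s+1}$, and so
\[
\langle Z,Y-X^*\rangle_F=\langle Z,E\rangle_F-\langle\bA\bP_{X_\ell}Z,\bA E\rangle\le ce_\ell\|Z\|_F.
\]
Thus the restriction of $Y-X^*$ to any such $J$ has norm at most $ce_\ell$. This is enough for the selection of rows and for the bound on $\|DY-X^*\|_F$. In the remaining estimates, $\bG$ and $\bA^*\bA$ appear only in inner products between matrices from $\cM_{2k,s}$. In particular, if $\bA$ has a restricted isometry constant less than one on $\cM_{2k,s+1}$, one may take $c=3$ and $\epsilon=\min\{\mu/15,\,(1-\delta)\sigma/720\}$, regardless of $M$ and $N$. We have not tried to optimize these constants.
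\end{remark}

\end{document}
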